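# The Trade-off Between Inner and Outer Iterations in the Common-directions Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The common-directions method applies inner Newton steps on the span of all past gradients. It has the optimal first-order rate if the inner loop runs long enough, but it is normally used with one inner step. We determine its worst-case number of outer iterations for every number $q$ of inner steps. For condition number $\kappa$ and a line search tuned to the smoothness constant, the count per digit of accuracy is of order $\kappa^2/q$ up to $q=\sqrt\kappa$. It then stalls at $\kappa^{3/2}/\log(1+q/\sqrt\kappa)$, later falls as $\kappa^3/q$, and reaches the optimal $\sqrt\kappa$ only when $q$ is of order $\kappa^2\log\kappa$. With the line-search parameter used in practice, the exact order for one inner step is $\kappa^3$. We also give a computable inner stopping condition that guarantees the optimal rate.

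## 1. Introduction

We study the problem
$$\min_{w\in\mathbb R^n} f(w),$$
where $f$ is smooth and strongly convex with condition number $\kappa$. The common-directions method of Wang, Lee and Lin (2019) keeps all past gradients and decreases $f$ over their span by Newton steps with backtracking. In regularized empirical risk minimization (ERM), these inner steps use only cached inner products. Only the outer iterations, which compute a new gradient, access the data.

Wang et al. analyze two extremes. With one inner step they prove the bound $O(\kappa^3\log(1/\epsilon))$. With an unspecified finite number they prove the optimal bound $O(\sqrt\kappa\log(1/\epsilon))$. Their experiments show little difference between the two, and they adopt the first. This leaves a natural question: **how many data passes does an additional inner step save?**

We answer it with matching upper and lower bounds. The first $\sqrt\kappa$ inner steps give a proportional saving. Multiplying their number by a further factor of $\kappa$ saves only a factor of $\log\kappa$. The optimal rate appears only when the subproblem is solved to a relative accuracy that is polynomially small in $\kappa$.

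Section 2 states the main result, and Section 3 explains its shape. Section 4 gives conditions for the optimal rate. Sections 5 and 6 discuss related work and the scope of the results, and Section 7 concludes. All proofs are in the appendices.

## 2. Common-directions Method with a Fixed Number of Inner Iterations

**Assumption 1** *The function $f$ is twice continuously differentiable, and $\sigma I\preceq\nabla^2f(w)\preceq\rho I$ for all $w$, where $\sigma>0$.*

Some statements also involve the following condition.

**Assumption 2** *The Hessian of $f$ is $M$-Lipschitz continuous.*

Let $\kappa=\rho/\sigma$, and let $f^*$ be the optimal value. For $q=1$, the method below is Algorithm 1 of Wang et al. In general it is their Algorithm 4 with the inner loop stopped after $q$ steps.

> **Algorithm 1: Common directions with $q$ inner iterations**
>
> Given $w_0$, $\beta\in(0,1)$ and $\lambda>0$, for $k=0,1,\dots$:
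>
> 1. Let $P_k$ be an orthonormal basis of $S_{k+1}=\operatorname{span}\{\nabla f(w_0),\dots,\nabla f(w_k)\}$. Set $w=w_k$.
> 2. Repeat $q$ times:
>    - Compute $d=-P_k(P_k^\top\nabla^2f(w)P_k)^{-1}P_k^\top\nabla f(w)$.
>    - Let $s$ be the first of $d,\beta d,\beta^2d,\dots$ with $f(w)-f(w+s)\ge\frac\lambda2\|s\|^2$, and set $w=w+s$.
> 3. Set $w_{k+1}=w$.

We allow any $0<\lambda\le\rho$ and write $\Lambda=\rho/\lambda$. Let $N(\epsilon)$ be the least $k$ such that
$$f(w_k)-f^*\le\epsilon\,(f(w_0)-f^*)$$
for every dimension, every $f$ satisfying Assumption 1, and every $w_0$. It is governed by the single quantity
$$\Gamma=\frac1\Lambda\left(\frac{\log(1+q/\sqrt\kappa)}{\sqrt\kappa}+\frac q{\kappa^2}\right).\tag{1}$$

**Theorem 3** *There are positive constants $c,C,\kappa_0$, depending only on $\beta$, such that for all $\kappa\ge\kappa_0$, $0<\lambda\le\rho$ and $q\ge1$,*
$$c\left(\sqrt\kappa+\frac\kappa{e^{C\Gamma}-1}\right)\log\frac1\epsilon\ \le\ N(\epsilon)\ \le\ C\left(\sqrt\kappa+\frac\kappa{e^{c\Gamma}-1}\right)\log\frac1\epsilon .$$
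*The upper bound holds for $\epsilon\le1/2$. The lower bound holds when $\log(1/\epsilon)\ge C(1+\Gamma\log\kappa)$. It remains valid if $f$ must be infinitely differentiable and satisfy Assumption 2 with any prescribed $M>0$.*

The theorem describes four regimes.

| Inner iterations | Order of $N(\epsilon)/\log(1/\epsilon)$ |
|---|---|
| $1\le q\le\sqrt\kappa$ | $\Lambda\kappa^2/q$ |
| $\sqrt\kappa\le q\le\kappa^{3/2}\log\kappa$ | $\Lambda\kappa^{3/2}/\log(1+q/\sqrt\kappa)$ |
| $\kappa^{3/2}\log\kappa\le q\le\Lambda\kappa^2$ | $\Lambda\kappa^3/q$ |
| $q\ge\Lambda\kappa^2$ | $\sqrt\kappa+\kappa\exp(-\Theta(q/(\Lambda\kappa^2)))$ |

In particular, the least $q$ that guarantees the optimal rate is $\Theta(\Lambda\kappa^2\log\kappa)$.

Two values of $\lambda$ are of special interest when $q=1$. The $\kappa^3$ bound of Wang et al. takes $\lambda=\rho$, for which the exact order is $\kappa^2$. This choice rejects the full Newton step on a quadratic whose curvature is below $\rho$. Their experiments take $\lambda=\sigma/4$ with $\sigma=1$. For that value their proof gives $\kappa^4$, and the exact order is $\kappa^3$.

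## 3. How Inner Iterations Are Wasted

This section is an informal guide to the proof. Take $\sigma=1$, $\lambda=\rho$, and a current error of order one.

A Newton direction can be almost tangent to a level set. If the gradient within the subspace has norm $\gamma$, a step may travel only $\gamma/\kappa^{3/2}$ and gain only $\gamma^2/\kappa^2$. Each outer iteration begins with $\gamma$ at least of order one. Changing $\gamma$ at this speed takes $\sqrt\kappa$ steps, which explains the first regime.

With more steps, the iterate can drift to a part of the level set where $\gamma$ is small, and wait there. Each halving of $\gamma$ takes four times as many steps as the previous one but forces the same gain, $\kappa^{-3/2}$. This produces the logarithm. A gradient step would gain $1/\kappa$, so $\gamma^2$ cannot fall much below $1/\kappa$ while that gain remains uncollected. This produces the term $q/\kappa^3$.

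For this behavior to persist, the subspace must never offer much more than $1/\kappa$, although it contains every past gradient. We block it with a squared-hinge wall whose normal lies partly outside the subspace. Each inner loop ends exactly on the boundary of the wall, where the wall contributes nothing to the gradient. The missing part of the normal is then released in small pieces.

## 4. Conditions for the Optimal Rate

The last regime of the upper bound follows from a result that holds for any inner solver. Let $\Delta_k=f(w_k)-f(w_{k+1})$.

**Theorem 4** *Under Assumption 1, suppose that $w_{k+1}\in w_k+S_{k+1}$ for all $k$, and that for all $k\ge k_0$,*
$$\Delta_k\ge\frac{\|\nabla f(w_k)\|^2}{4\rho},\qquad\|P_k^\top\nabla f(w_{k+1})\|^2\le B\sigma\Delta_k.\tag{2}$$
*Then*
$$f(w_{k_0+2j})-f^*\le\frac32\left(1-\frac1{1+B+2\sqrt\kappa}\right)^j(f(w_{k_0})-f^*).$$

Wang et al. remark that a practical inner stopping condition should exist, but do not give one. The following condition needs only $\sigma$, which in ERM comes from the regularizer.

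**Corollary 5** *Under Assumption 1, end each inner loop at the first $w$ with*
$$\|P_k^\top\nabla f(w)\|^2\le\sigma\,(f(w_k)-f(w)).\tag{3}$$
*Then $O(\sqrt\kappa\log(1/\epsilon))$ outer iterations suffice, each with $O(\Lambda\kappa^2\log(2\kappa))$ inner steps.*

Near the solution a single inner step is enough, which is consistent with the experiments of Wang et al. The neighborhood does not depend on the dimension.

**Corollary 6** *Let Assumptions 1 and 2 hold, with $\lambda\le\sigma/2$ and $q\ge1$. Once $f(w_k)-f^*\le\sigma^3/(32M^2)$, Algorithm 1 reduces the error by a further factor $\epsilon$ in $O(\sqrt\kappa\log(1/\epsilon))$ outer iterations.*

## 5. Related Works

### 5.1 Subspace Minimization

Acceleration by exact minimization over subspaces goes back to Nemirovski and Yudin (1983). It was developed by Narkiss and Zibulevsky (2005), Karimi and Vavasis (2012), and Drori and Taylor (2020). The proof of Theorem 4 is a perturbed form of the orthogonality argument in this literature.

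Kuruzov and Stonyakin (2021) give upper bounds under inexactness. Kuruzov et al. (2026) study which stored directions yield acceleration when $\sigma$ is unknown. Tupitsa (2026) treats cubic models on small subspaces, including local acceleration in the spirit of Corollary 6. Lee et al. (2022) analyze a limited-memory common-directions method. We know of no earlier tight bound in terms of the number of inner steps.

### 5.2 Newton Method and Variable Preconditioning

For $q=1$, our upper bound is the classical angle argument for the damped Newton method (Nocedal and Wright, 2006). De Klerk et al. (2017) prove a tight bound of this kind for inexact directions with exact line search. These arguments explain the first row of the table but not the other three.

Knyazev and Lashuk (2007) show that variable preconditioning can remove the advantage of conjugate gradients. We use their observation that a preconditioner can produce any direction in a cone. Building a slow run by prescribing derivatives at the iterates follows Cartis et al. (2010).

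## 6. Discussion

The trade-off is not caused by the particular acceptance test in Algorithm 1.

**Proposition 7** *Replace the test by the Armijo condition $f(w)-f(w+s)\ge-\alpha\nabla f(w)^\top s$, where $0<\alpha\le1/2$. Then Theorem 3 holds with $\Lambda=1$ and constants depending on $\alpha$ and $\beta$.*

Theorem 3 concerns the general function class used in the theorems of Wang et al. Our hard functions are perturbations of squared-hinge objectives, but they are not themselves ERM objectives. Their initial error is also large compared with $\sigma^3/M^2$, as Corollary 6 leads one to expect. We do not determine the trade-off for a fixed loss such as the logistic loss.

The lower bound depends on evaluating each new gradient at the last inner iterate. Methods that choose the evaluation point by a separate line search, such as that of Bubeck et al. (2015), are not subject to it.

## 7. Conclusions

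We determined how the worst-case number of gradients used by the common-directions method depends on its inner work. No constant number of Newton steps gives the optimal global rate, and over a wide range additional steps help only logarithmically. Condition (3) restores the optimal rate without knowledge of the smoothness constant.

## Appendix A. Upper Bounds

Multiplying $f$ and $\lambda$ by the same constant does not change the iterates. In this appendix we take $\sigma=1$ and $\rho=\kappa$. Write $g_k=\nabla f(w_k)$ and $\delta_k=f(w_k)-f^*$, and let $w^*$ be the minimizer.

The *restricted gradient* is the projection of the gradient onto the current subspace. The *restricted gap* $\varphi$ is $f(w)$ minus the minimum of $f$ over the current affine space. If the restricted gradient has norm $\gamma$, then
$$2\varphi\le\gamma^2\le2\kappa\varphi.\tag{4}$$

**Lemma 8** *Every inner step satisfies*
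$$\|s\|\ge\frac{\beta\gamma}{\kappa^{3/2}},\qquad f(w)-f(w+s)\ge\frac{\beta\lambda\gamma\|s\|}{2\kappa^{3/2}}.$$

**Proof** Let $H$ be the restricted Hessian. We have $\gamma^2=\|Hd\|^2\le\kappa\,d^\top Hd$ and $\|d\|^2\le d^\top Hd$. Hence
$$-\nabla f(w)^\top d\ge\gamma\|d\|/\sqrt\kappa.\tag{5}$$
A trial step of length $t$ therefore decreases $f$ by at least $\gamma t/\sqrt\kappa-\kappa t^2/2$. Since $\lambda\le\kappa$, it is accepted when $t\le\gamma/\kappa^{3/2}$. The first trial has length at least $\gamma/\kappa$, which gives the first claim. The acceptance test then gives the second. ∎

Write $\Gamma=\Gamma_1+\Gamma_2$, where $\Gamma_1=\lambda\kappa^{-3/2}\log(1+q/\sqrt\kappa)$ and $\Gamma_2=\lambda q/\kappa^3$.

**Lemma 9** *An inner loop multiplies the restricted gap by at most $\omega=e^{-\beta^2\Gamma_2}$. Moreover,*
$$\Delta_k\ge(1-\omega)\frac{\|g_k\|^2}{2\kappa},\qquad\Delta_k\ge\min\left\{\frac14,\frac{\beta^2\Gamma_1}{32}\right\}\frac{\|g_k\|^2}\kappa.$$

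**Proof** By Lemma 8 and (4), each step gains at least $\beta^2\lambda\varphi/\kappa^3$. Initially $\gamma=\|g_k\|$, so $\varphi\ge\|g_k\|^2/(2\kappa)$. This proves the first two claims.

For the last claim, assume $\Delta_k<\|g_k\|^2/(4\kappa)$. Denote the inner iterates by $u_i$, their steps by $s_i$, and their restricted gradient norms by $\gamma_i$. Put
$$u=w_k-g_k/\kappa,\qquad D_i=\|g_k\|/\kappa+\sum_{j<i}\|s_j\|\ \ge\ \|u_i-u\|.$$
The point $u$ lies in the current affine space, and $f(u)\le f(w_k)-\|g_k\|^2/(2\kappa)$. By convexity,
$$\gamma_iD_i\ge f(u_i)-f(u)\ge\kappa D_0^2/4.$$
Lemma 8 now gives $D_{i+1}^2\ge D_i^2+\beta D_0^2/(2\sqrt\kappa)$. Since $\|s_i\|/D_i\ge\log(D_{i+1}/D_i)$, it also gives
$$\Delta_k\ge\frac{\beta\lambda D_0^2}{8\sqrt\kappa}\sum_{i<q}\frac{\|s_i\|}{D_i}\ge\frac{\beta\lambda D_0^2}{16\sqrt\kappa}\log\left(1+\frac{\beta q}{2\sqrt\kappa}\right).$$
Finally, use $\log(1+tx)\ge t\log(1+x)$ for $0\le t\le1$. ∎

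### Proof of Theorem 4

Let $d_k$ be the distance from $w^*$ to $w_0+S_k$, and let $\Phi_k=\delta_k+d_k^2/4$. For $k\ge k_0$ both summands are nonincreasing, and $\Phi_k\le3\delta_k/2$.

For $k>k_0$, split $g_k$ into its components in $S_k$ and orthogonal to $S_k$. Strong convexity gives
$$\delta_k+\tfrac12\|w_k-w^*\|^2\le g_k^\top(w_k-w^*)\le\|P_{k-1}^\top g_k\|\,\|w_k-w^*\|+\|g_k\|\sqrt{d_k^2-d_{k+1}^2}.$$
Using $ab\le a^2+b^2/4$ and (2), we obtain
$$\Phi_{k+1}\le\Phi_k\le B\Delta_{k-1}+2\sqrt\kappa\,(\Phi_k-\Phi_{k+1})\le(B+2\sqrt\kappa)(\Phi_{k-1}-\Phi_{k+1}).$$
Rearranging and iterating proves the theorem. ∎

### Proof of the Upper Bound in Theorem 3

Lemma 9 and $\|g_k\|^2\ge2\delta_k$ give $\Delta_k\ge c\min\{1,\Gamma\}\delta_k/\kappa$. This suffices when $\Gamma$ is bounded by any constant depending on $\beta$.

Since $\log(1+q/\sqrt\kappa)\le\log\kappa+q/\kappa^{3/2}$, we have $\Gamma_1\le1+\Gamma_2$. For large $\Gamma$ it follows that $\omega\le e^{-\beta^2\Gamma/3}\le1/2$. The final restricted gap is then at most $2\omega\Delta_k$. By (4) and Lemma 9, condition (2) holds with $B=4\kappa\omega$, and Theorem 4 applies. ∎

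### Proofs of Corollaries 5 and 6

Under (3), the final restricted gap is at most $\Delta_k/2$. Thus $3\Delta_k/2\ge\|g_k\|^2/(2\kappa)$, and (2) holds with $B=1$. The preceding proof shows that (3) holds once $\omega\le1/(4\kappa)$. This proves Corollary 5.

In Corollary 6, each inner iterate is at a distance $t\le1/(4M)$ from the restricted minimizer. The full Newton step ends within $Mt^2/2\le t/8$ of that minimizer, so $M\|d\|\le1/2$. Its decrease is at least
$$\tfrac12d^\top Hd-\tfrac M6\|d\|^3\ge\tfrac14d^\top Hd\ge\tfrac14\max\{\|d\|^2,\gamma^2/\kappa\}.$$
The step is therefore accepted. The new restricted gradient has norm at most $M\|d\|^2/2\le\|d\|/4$. Applying these bounds to the first and last inner steps gives (2) with $B=1$. ∎

## Appendix B. Proof of the Lower Bound in Theorem 3

The term $\sqrt\kappa$ is classical. For every $k$ there are a quadratic with spectrum in $[\sigma,\rho]$ and a starting point for which every point of the $k$-th affine Krylov space has relative error at least $((\sqrt\kappa-1)/(\sqrt\kappa+1))^{2k}$ (Greenbaum, 1997, Section 3.1). It remains to prove the other term.

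We now normalize $\sigma=1/8$ and $\rho=4L/3$, so that $L=3\kappa/32$. Up to absolute constant factors,
$$\Gamma\asymp\frac\lambda{L^3}\left(L^{3/2}\log(1+q/\sqrt L)+q\right).\tag{6}$$
We choose large constants $K,K_1,K_2$ in this order, depending only on $\beta$, and then take $L$ large. Constants in $O(\cdot)$ depend only on $\beta$ and not on these choices, while $c,C,C_1$ may depend on them.

Replacing $f$ by $t^2f(\cdot/t)$ divides $M$ by $t$ and preserves relative errors. Any finite $M$ is therefore enough.

### B.1 Prescribing a Run

Let $F$ be 1-strongly convex with an $L$-Lipschitz gradient. A *schedule* is a finite sequence of nonzero steps, grouped into outer iterations of $q$ steps, together with subspaces $\{0\}=S_0\subseteq S_1\subseteq\cdots$. The steps from $w_k$ to $w_{k+1}$ lie in $S_{k+1}$. For each $k$, one of the following holds:

- $S_{k+1}=S_k+\operatorname{span}\{\nabla F(w_k)\}$.
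- $\nabla F(w_k)\in S_k$ and $S_{k+1}=S_k+\operatorname{span}\{b_k\}$ for some vector $b_k$, called a *key*.

Every step $s$ from a point $w$ must also be *admissible*. With $g$ the restricted gradient of $F$ and $\Delta=F(w)-F(w+s)$, this means that $\Delta\ge\lambda\|s\|^2/2$ and one of the following holds:

- **(a)** No key is used at $w$, and $Hs=-g$ for a symmetric $H$ with spectrum in $[1/4,7L/6]$.
- **(b)** $\Delta<\lambda\|s\|^2/(2\beta)$ and $-g^\top s>2\|g\|\|s\|/\sqrt{\beta L}$.

**Lemma 10** *Every schedule is a run of Algorithm 1 on some $C^\infty$ function $f$ satisfying Assumptions 1 and 2. The functions $f$ and $F$ agree at the points of the schedule and have the same minimum value.*

**Proof** The points are distinct because $F$ strictly decreases along them. Add the minimizer of $F$ to this finite set.

*Values and gradients.* Convolve $F$ with a narrow Gaussian. This preserves the curvature bounds and makes the third derivatives bounded. Next add small affine functions multiplied by fixed bump functions with disjoint supports. For every small enough $\eta>0$, we obtain a function $F_1$ with Hessian spectrum in $[1/4,7L/6]$. It has the values and gradients of $F$ at all the points, except that its gradient is $\nabla F(w_k)+\eta b_k$ where a key is used. Its gradients thus generate the subspaces $S_k$.

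*Hessians.* At each point $w$ we can prescribe any symmetric $H$ with spectrum in $[1/4,7L/6]$. To do so, add to $F_1(w+u)$ the term
$$\tfrac12\chi(\|u\|)\,u^\top(H-\nabla^2F_1(w))u.$$
Here $0\le\chi\le1$ is smooth, equals one near zero, and has very small support. Taking $\chi$ to be a slowly varying function of $\log t$ makes $t|\chi'(t)|$ and $t^2|\chi''(t)|$ arbitrarily small. On the support, the new Hessian is then within $1/8$ of a convex combination of $H$ and $\nabla^2F_1(w)$. Assumption 1 holds, and the third derivatives remain bounded.

*Steps.* In case (a), prescribe the given $H$. The full step is $s$, and it is accepted.

In case (b), let $g$ now denote the perturbed restricted gradient, and let $\psi$ be the angle between $s$ and $-g$. For small $\eta$, the strict inequalities $\cos\psi>2/\sqrt{\beta L}$ and $-g^\top s>\|s\|^2/2$ persist. The second comes from strong convexity of $F$. On $\operatorname{span}\{s,g\}$ there is a symmetric $H_0$ with $H_0s=-g$ and eigenvalues
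$$h_\pm=\frac{\|g\|}{\|s\|}\cdot\frac{1\pm\sin\psi}{\cos\psi}.$$
Indeed, $\operatorname{diag}(h_+,h_-)$ turns the vector $(\sqrt{h_-},\sqrt{h_+})$ through the angle $\psi$ and stretches it by $\|g\|/\|s\|$. We have $h_-\ge-g^\top s/(2\|s\|^2)>1/4$ and $h_+/h_-\le4/\cos^2\psi<\beta L$.

Let $j\ge0$ be the least integer with $\beta^jh_+\le L$. Then $\beta^jH_0$ has spectrum in $[1/4,L]$. Prescribe this matrix, extended by the identity. The subspace Newton direction is $s/\beta^j$. For $t\le\beta$, convexity gives
$$f(w)-f(w+s/t)\le\Delta/t<\lambda\|s/t\|^2/2.$$
Backtracking therefore rejects every trial before $s$, and it accepts $s$. ∎

The next lemma lets us move almost along a level set by oscillating in one spare coordinate $\zeta$.

**Lemma 11** *Suppose that $F(u,\zeta)=F_0(u)+L\zeta^2/2$ and that the current subspace contains the coordinate vector $e_\zeta$. Let $w,w'$ lie in the current affine space, with $\zeta(w')=0$. Let $\gamma$ be the restricted gradient norm at $w$. Suppose that for some $a>0$,*
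$$F(w)-F(w')=\lambda a^2,\qquad\|w-w'\|\le\frac aK,\qquad\frac{K\gamma}{L^{3/2}}\le a\le\frac\gamma{KL}.\tag{7}$$
*Then $w'$ can be reached from $w$ in two admissible steps, and also in three.*

We call such a transition a *move*.

**Proof** Take $(j_i)=(1,-1)$ or $(1,-2,1)$, and define $b>0$ by $\beta^{-1/2}b^2\sum_ij_i^2=2a^2$. Then $b\le a$ and $a=O(b)$. Let $g$ be the restricted gradient at $w$. We use the intermediate points
$$w+(j_1+\dots+j_i)\,b\,e_\zeta-t_i\,g/\gamma,$$
choosing $t_i$ so that step $i$ decreases $F$ by $\beta^{-1/2}\lambda j_i^2b^2/2$. These decreases sum to $\lambda a^2$.

Since $|\zeta(w)|\le a/K$, the value of $F$ at such a point is $F(w)-t_i\gamma+O(La^2)$ for $|t_i|\le a$. The required value is $F(w)-O(La^2)$. The intermediate value theorem supplies $t_i=O(La^2/\gamma)=O(a/K)$.

Hence $s_i=j_ib\,e_\zeta+O(a/K)$, and the decrease in step $i$ is
$$(1+O(1/K))\,\beta^{-1/2}\lambda\|s_i\|^2/2.\tag{8}$$
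For large $K$ this lies in the range required by (b). The restricted gradient $g'$ at the start of the step has norm at most $2\gamma$. The term $L\zeta^2/2$ and convexity of $F_0$ give $-g'^\top s_i\ge L\|s_i\|^2/4$. The cosine in (b) is thus at least $L\|s_i\|/(8\gamma)$. By (7), this exceeds $2/\sqrt{\beta L}$ for large $K$. ∎

### B.2 A Schedule in the Plane

Let $F(\xi,\zeta)=(\xi^2+L\zeta^2)/2$, and start at $w_0=(1,\omega/L)$ with $0<\omega\le\sqrt L$. The curvature along the first gradient is $\ell=(1+L\omega^2)/(1+\omega^2)$. Steps of type (a) with $H=hI$ pass the decrease test when $2h\ge\ell+\lambda$. After $q$ of them,
$$w_1=\bigl(1-t,\ (1-tL)\omega/L\bigr),\qquad t=\frac{1-(1-\ell/h)^q}\ell.$$

If $q=1$, take $\omega=1$ and $h=L$, so that $t=1/L$. If $q\ge2$, take $h=7L/6$. Then $t>1/L$ for small $\omega$. Choose $\omega\le\sqrt L$ with $t=1/L$ if one exists. Otherwise take $\omega=\sqrt L$, which gives $1/L<t\le1/\ell\le1/L+1/L^2$.

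In every case
$$|\zeta(w_1)|\le L^{-3/2},\qquad\xi(w_1)\ge\tfrac12,\qquad F(w_0)\le8F(w_1),\qquad S_2=\mathbb R^2.$$

Put $\vartheta=K_1^2\lambda/L^3$. From $w_1$ on, we repeatedly *slide* to the point of the positive $\xi$-axis where $F$ is smaller by the factor $1-\vartheta$. Here $a=K_1\sqrt F/L^{3/2}$ and $\gamma\asymp\sqrt F$. The displacement is $O((L^{-3/2}+\vartheta)\sqrt F)=O(a/K_1)$. Each slide therefore satisfies (7).

Suppose $q<20\sqrt L$. Use two steps per slide, ignoring the boundaries between outer iterations, since the subspace is already the whole plane. Then
$$F(w_k)\ge\tfrac18(1-\vartheta)^{qk}F(w_0).$$
In this range (6) gives $q\vartheta\le C\Gamma/\kappa$, and the lower bound follows.

### B.3 The Function for Larger $q$

Now let $q\ge20\sqrt L$. Every outer iteration after the first will consist of $\lfloor q/2\rfloor$ moves. If $q$ is odd, one of them uses three steps.

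Put $\mu_j=L/4^j$ and $n_j=4^j\lceil\sqrt L\rceil$. Let $J\ge1$ be the largest integer with $\mu_J\ge1$ and $2\sum_{j=1}^Jn_j\le\lfloor q/2\rfloor$. In the main phase, the moves of an outer iteration are divided into consecutive stages:

1. Descending stages $j=1,\dots,J$, with $n_j$ moves each.
2. A waiting stage, containing all spare moves.
3. Ascending stages $j=J,\dots,1$, with $n_j$ moves each.

A move in stage $j$ has label $\mu=\mu_j$, and a waiting move has label $\mu_J$. We have $n_j\mu_j=O(L^{3/2})$ and $J=O(\log(1+q/\sqrt L))$. Maximality of $J$ gives $q\mu_J=O(q+L^{3/2})$. By (6), there is a constant $C_1$ such that the labels in one outer iteration satisfy
$$4\vartheta\sum\mu\le C_1\Gamma.\tag{9}$$

Let $A=e^{C_1\Gamma}$. We may assume $A\le\sqrt L$, since otherwise the classical term dominates. Fix an integer $E\ge2$, and for $1\le i\le E$ set
$$r_i=2^{-i},\qquad\tau_i=\frac{K_2Ar_i^2}L,\qquad r_0=\sqrt{2\tau_1},\qquad m=\left\lfloor\frac L{8K_2A}\right\rfloor\ge1.$$
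The variables are $\zeta$, $z\in\mathbb R^J$, $x=(x_0,\dots,x_E)$, and $y_1,\dots,y_E\in\mathbb R^m$. With $r=(r_0,\dots,r_E)$ and $\ell_i=x_i-\mathbf 1^\top y_i/\sqrt m$, define
$$F=\frac L2\zeta^2+\sum_{j=1}^J\frac{\mu_j}2z_j^2+\frac12\|x-r\|^2+\sum_{i=1}^E\left(\frac12\|y_i\|^2+\frac L8\max\{\ell_i,0\}^2\right).$$
This function is 1-strongly convex and has an $L$-Lipschitz gradient. We call $(x_i,y_i)$ *block $i$*.

On the set where $x=r-\xi r/\|r\|$ with $\xi\ge\|r\|$ and $y=z=0$, the value and gradient of $F$ are those of the planar quadratic. Begin with the schedule of Section B.2. Slide for the least number of outer iterations that is at least $E+J+1$ and reduces $F$ by a factor of at least two. Scale this trajectory so that it ends at the origin of the full space.

The first outer iteration and the endpoints of all slides then have $\xi\ge\|r\|$. The slides are carried out by applying Lemma 11 to the present $F$. In the last $E+J$ of these outer iterations, use the coordinate vectors of $x_1,\dots,x_E,z_1,\dots,z_J$ as keys.

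We arrive at the origin with the subspace spanned by all the $\zeta$, $z$ and $x$ coordinates. Since $q\vartheta\le C\Gamma$ and $J\le\log L$,
$$F(w_0)-\min F\le C\exp\bigl(C\Gamma(E+\log\kappa)\bigr).\tag{10}$$

### B.4 The Main Phase

The remaining keys are the coordinate vectors of $y_1,y_2,\dots$, in order. The *current block* is the block of the latest such key, or block 1 before any has been used.

**The restricted quadratic.** Let $\bar F$ be $F$ with $\max\{\ell_i,0\}$ replaced by $\ell_i$. The two functions have the same value and gradient wherever all $\ell_i\ge0$. Let $\bar w$ minimize $\bar F$ on the current subspace $S$.

Let $u_i$ be the projection of $\nabla\ell_i$ onto $S$, and let $\nu_i=\|u_i\|^2\in[1,2]$. Each key of block $i$ raises $\nu_i$ by $1/m$. The vectors $u_i$ are orthogonal eigenvectors of the restricted Hessian, with eigenvalues $1+L\nu_i/4\in[\mu_1,4\mu_1]$. Vectors of $S$ that are orthogonal to all $u_i$ and have $\zeta=z=0$ are called *soft*. They have eigenvalue one. Direct minimization gives
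$$\ell_i(\bar w)=\frac{r_i}{1+L\nu_i/4}>0.$$

A point of $S$ with $\zeta=z=0$ can be written as $\bar w+p+v$, where $p$ is soft and
$$v=-\sum_i\alpha_i\,\ell_i(\bar w)\,u_i/\nu_i.$$
At this point $\ell_i=(1-\alpha_i)\ell_i(\bar w)$. Call $\frac12u^\top\nabla^2\bar F\,u$ the *energy* of a vector $u$. Then $\bar F=\bar F(\bar w)+R+W$, where the energies of $p$ and $v$ are
$$R=\tfrac12\|p\|^2,\qquad W=\sum_i\frac{\alpha_i^2r_i^2}{2\nu_i(1+L\nu_i/4)}.$$

**The invariant.** At every outer iterate, with $i$ the current block, we maintain
$$\zeta=z=0,\qquad\alpha_l=1\ \ (l\ge i),\qquad\alpha_{i-1}\in[0,1],\qquad\alpha_l=0\ \ (l<i-1).\tag{11}$$
The contribution of block $i-1$ to $W$ is called the *surplus*. It is zero when $i=1$. Condition (11) implies
$$r_i^2/(4L)\le W\le11r_i^2/L.\tag{12}$$
It also implies $\nabla F\in S$, because the earlier blocks lie entirely in $S$ and $\ell_l=0$ in the others. At each outer iterate we may therefore use a key or leave $S$ unchanged. At the origin, (11) holds and $R=\tau_1$.

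**Using keys.** We use the next key exactly when $R<\tau_i$. The minimum of the terms of block $i$ over $S\cap\{\ell_i=0\}$ is $r_i^2/(2\nu_i)$. A key of that block keeps $\alpha_i=1$ and raises $R$ by
$$\frac{r_i^2}2\left(\frac1{\nu_i}-\frac1{\nu_i+1/m}\right)\in\left[\frac{r_i^2}{8m},\frac{r_i^2}{2m}\right]\subseteq[\tau_i,8\tau_i].\tag{13}$$
Since $\tau_{i-1}=4\tau_i$, every inner loop starts with $\tau_i\le R\le12\tau_i$, where $i$ is the current block after any key has been used.

**One inner loop.** In a move with label $\mu$, we reduce $R+W$ by
$$\lambda a^2=\vartheta(R+W\mu),\qquad a=K_1\sqrt{R+W\mu}\,/L^{3/2}.$$
The reduction is taken from the surplus as far as possible, and the remainder from $R$. In the last ascending stage it is taken only from $R$. Thus (12) persists.

While $W\le R$, a move removes at most $2\vartheta\mu R$, and $2\vartheta\mu\le1/2$. By (9) and induction, $R$ and $R+W$ each retain at least a fraction $1/A$ of their values at the start of the loop. Hence throughout the loop
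$$K_2/11\le R/W\le48K_2\sqrt L.\tag{14}$$

We now specify the points $\bar w+p+v$ that have these energies. The vector $p$ shrinks along its own direction. The vector $v$ leaves the span of the $u_i$ and turns through the directions
$$v_{\rm start}\to e_{z_1}\to\dots\to e_{z_J}\to\dots\to e_{z_1}\to v_{\rm end}.$$
Each arrow takes one stage, and the waiting stage is spent along $e_{z_J}$. The vector $v_{\rm end}$ is $v_{\rm start}$ with $\alpha_{i-1}$ reduced to match the final $W$.

Within a stage, let $d,d'$ be its two directions, scaled to energy one. They are orthogonal in the Hessian inner product. Set
$$v=\sqrt W\,(d\cos t+d'\sin t),$$
where $t$ runs from $0$ to $\pi/2$ in equal increments. Since $W$ is constant in the last stage, the component of $v$ in the span of the $u_i$ is always $v_{\rm start}$ or $v_{\rm end}$ times a number in $[0,1]$. Thus all $\ell_l\ge0$ at the endpoints of the moves, and $F$ agrees with $\bar F$ there.

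It remains to check (7). During a move with label $\mu$, the vector $v$ involves only eigenvalues in $[\mu,4\mu]$. Therefore
$$2(R+W\mu)\le\gamma^2\le8(R+W\mu),$$
which gives the last condition of (7) for large $K_1$ and $L$. The displacement has three parts.

- Turning $v$ contributes at most $\sqrt{2W/\mu}\cdot\pi/(2n_j)\le3a/K_1$, because $n_j\ge L^{3/2}/\mu$.
- Shrinking $p$ contributes at most $2\lambda a^2/\sqrt R=O\bigl(aK_1\sqrt{1/L+W/R}\bigr)$.
- Shrinking $v$ contributes at most $2\lambda a^2/\sqrt{W\mu}=O\bigl(aK_1\sqrt{(1+R/W)/L}\bigr)$.

By (14) and the order in which the constants were chosen, the sum is at most $a/K$. Every transition is therefore a move.

**Changing blocks.** Each inner loop with current block $i$ removes at least a fixed positive amount of energy, so all keys of the block are eventually used. By (13), they add $r_i^2/4$ to $R$ in total. The block remains current until $R<\tau_i$ after its last key. The total decrease while it is current is thus at least $r_i^2/4-\tau_i\ge r_i^2/8$.

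The first descending stage of a loop removes at least as much energy as its last ascending stage, because $R$ and $W$ do not increase. If the surplus were still positive at the change of block, it would have supplied at least half of the total decrease, hence at least $r_i^2/16$. This contradicts (12). So $\alpha_{i-1}=0$ at that time, and (11) holds for the next block.

### B.5 Counting Outer Iterations

While block $i$ is current, one outer iteration decreases $F$ by at most
$$(1-1/A)\cdot24\tau_i=24K_2(A-1)r_i^2/L.$$
Each block therefore lasts at least $L/(192K_2(A-1))$ outer iterations.

End the schedule just before the first key of block $E$. That block is then at $x_E=0$, $y_E=0$, and it contributes at least $r_E^2/4$ to $F-\min F$. By (10) and Lemma 10, after at least $c(E-1)\kappa/(e^{C_1\Gamma}-1)$ outer iterations the relative error is still at least
$$c\,4^{-E}\exp\bigl(-C\Gamma(E+\log\kappa)\bigr).$$
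Under the hypothesis on $\epsilon$, this exceeds $\epsilon$ for some $E\ge2$ with $E-1\ge c\log(1/\epsilon)/(1+\Gamma)$. Finally,
$$(1+\Gamma)(e^{C_1\Gamma}-1)\le e^{(C_1+1)\Gamma}-1,$$
which completes the proof. ∎

## Appendix C. Proof of Proposition 7

For the upper bound, use the normalization of Appendix A. By (5), the Armijo test accepts every trial of length at most $\gamma/\kappa^{3/2}$, and an accepted step gains at least $\alpha\gamma\|s\|/\sqrt\kappa$. Thus Lemma 8 holds with $\lambda=2\alpha\kappa$. The rest of the argument uses the line search only through that lemma.

For the lower bound, use the schedules of Appendix B with $\lambda=\alpha L/(1-\alpha)$. The steps of the first outer iteration pass the Armijo test because $h\ge\ell$. For a step $s$ from Lemma 11 and any $t>0$,
$$F(w+ts)-F(w)-t\nabla F(w)^\top s=(1+O(1/K))\,t^2L\|s\|^2/2.$$
Together with (8), this shows that $ts$ is accepted exactly when $t$ is at most
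$$(1+O(1/K))\,(1-\alpha+\alpha\beta^{-1/2}).$$
For large $K$, this threshold lies strictly between $1$ and $1/\beta$.

In Lemma 10, also match the values of $F$ at the points $w+s/\beta$. For small $\eta$, the test on $f$ then accepts $s$ and rejects $s/\beta$. By convexity it rejects all longer trials, so the run follows the schedule. ∎
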